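# How Long Rock-Paper-Scissors Games with Mutations Remember Their Phase

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how long a well-mixed population of $N$ individuals, playing rock-paper-scissors with mutation rate $\mu$, remembers its initial state. We consider Mobilia's cyclically symmetric Moran model, with fixed payoffs in which a loss outweighs a win and a background birth rate that keeps all transition rates nonnegative. For large $N$ we find its total-variation mixing time up to constant factors, uniformly over any bounded range of $\mu>0$. Let $\mu_c$ be the Hopf bifurcation point. In generations, the mixing time has the following orders: (a) as $\mu$ grows from $0$ to $\mu_c/2$, it is successively $1/(N\mu)$, $(N\mu)^2\ln^3N$ and $N\mu\ln^3(3+1/\mu)$, with crossovers at $\mu=1/(N\ln N)$ and $\mu=1/N$; (b) closer to the bifurcation it is $N(\mu_c-\mu)$; (c) in a window of width $N^{-1/2}$ around $\mu_c$ it is $\sqrt N$; (d) beyond that window it falls to $\ln N$. The memory is thus far from monotone in $\mu$, and a population deep in the limit-cycle region can forget as quickly as one with a stable fixed point.

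## 1 Introduction

Cyclic dominance is a basic source of oscillations in evolving populations (May and Leonard, 1975). Mobilia (2010) showed that mutations give the rock-paper-scissors game two kinds of sustained oscillation. Above a critical mutation rate, demographic noise excites quasi-cycles around a stable fixed point, by the mechanism of McKane and Newman (2005). Below it, a Hopf bifurcation creates a limit cycle. Following Nisbet and Gurney (1982), he called these oscillations "phase-forgetting" and "phase-remembering". However, a finite population with mutations is an irreducible Markov chain, and it always forgets its phase in the end. The distinction is therefore one of time scales. Here we find the time scale, for all large populations and all mutation rates in a bounded range.

Several parts of this question have been studied. For a fixed, linearly stable equilibrium, Barbour, Brightwell and Luczak (2025) proved that density-dependent chains equilibrate in a time of order $\ln N$, with cutoff. For a fixed hyperbolic cycle, the phase diffuses on the time scale $N$ (Gaspard, 2002), and rigorous phase reductions are due to Giacomin, Poquet and Shapira (2018) and Bressloff and MacLaurin (2020). Tantet et al. (2020) studied the resonances of the noisy Hopf normal form. Closest to our work, Yang, Rogers and Dawes (2017) examined the mean period of the rock-paper-scissors cycle by asymptotic arguments and simulations, and found a crossover at $N\mu\ln N\approx1$. Barendregt and Thomas (2023) studied cycle lengths in related models. These works do not give the mixing time when the cycle shrinks to a point or approaches the boundary as $N$ grows.

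Our result is a non-reversible counterpart of the description of mixing across the Curie-Weiss transition by Ding, Lubetzky and Peres (2009). Regimes (c) and (d) have the same form as their critical and high-temperature regimes. Regimes (a) and (b) come from the rotation.

The model and the theorem are stated in Section 2. Section 3 establishes uniform estimates for the rate equations. Section 4 proves the theorem, first for mutation rates bounded away from zero (Sec. 4.1) and then for rare mutations (Secs. 4.2–4.4). The last section discusses the consequences.

## 2 The Model and Its Memory Time

There are $n_i$ individuals of species $i\in\mathbb Z/3\mathbb Z$, with $n_1+n_2+n_3=N$ and densities $s_i=n_i/N$. Species $i+1$ beats species $i$. The winner gains $1$ and the loser pays $\epsilon$. We fix $\epsilon>1$, the case with a Hopf bifurcation, and put $\delta=\epsilon-1$. The payoff of species $i$ minus the mean payoff is
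$$g_i=s_{i-1}-\epsilon s_{i+1}+\delta e_2,\qquad e_2=s_1s_2+s_2s_3+s_3s_1 .$$
An individual of species $i$ is replaced by one of species $j\ne i$ at total rate $NT^{i\to j}$, where
$$T^{i\to j}=(\kappa+g_j)s_is_j+\mu s_i. \tag{1}$$
Time is thus measured in generations. Mobilia (2010) takes $\kappa=1$, which can make rates negative near the boundary (Yang et al., 2017). We fix any $\kappa>\epsilon$ instead. This leaves his rate equations unchanged:
$$\dot s_i=s_ig_i+\mu(1-3s_i). \tag{2}$$

Let $P_s^t$ be the law at time $t$ of the chain started at $s$, and let $\nu$ be its stationary law. With $\|\cdot\|$ the total-variation distance, we measure the memory by the mixing time
$$t_{\rm mix}=\inf\{t:\max_s\|P_s^t-\nu\|\le1/4\}.$$
We write
$$\mu_c=\delta/18,\qquad \lambda=3(\mu_c-\mu),\qquad\theta=N\mu,\qquad L=\ln(3+1/\mu).$$

**Theorem.** *Fix $\kappa>\epsilon>1$ and $\bar\mu>\mu_c$. There are $C$ and $N_0$ such that $\tau/C\le t_{\rm mix}\le C\tau$ for all $N\ge N_0$ and $0<\mu\le\bar\mu$, where*
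$$\tau=\begin{cases}\dfrac{(1+\theta L)^3}{\theta(1+\theta)}&\text{(a) if }\mu\le\mu_c/2,\\[2mm] N\lambda&\text{(b) if }\mu>\mu_c/2\text{ and }\lambda> N^{-1/2},\\[1mm] \sqrt N&\text{(c) if }|\lambda|\le N^{-1/2},\\[1mm] |\lambda|^{-1}\ln(2N\lambda^2)&\text{(d) if }\lambda<-N^{-1/2}.\end{cases}$$

In (a), $\tau$ is of order $1/\theta$ for $\theta\le1/\ln N$, of order $\theta^2\ln^3N$ for $1/\ln N\le\theta\le1$, and of order $\theta L^3$ for $\theta\ge1$.

The idea behind (a) is that each species reigns for a time of order $\ell$, with fluctuations of order $\sigma$, where
$$\ell=L+1/\theta,\qquad\sigma^2=1/\theta+1/\theta^2. \tag{3}$$
The phase should be lost after $(\ell/\sigma)^2$ reigns, that is, at time $\ell^3/\sigma^2=\tau$.

Below, $c$ and $C$ are positive constants independent of $N$ and $\mu$. The symbols $\lesssim$ and $\asymp$ hide such constants, and $N$ is always large.

## 3 The Rate Equations

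### 3.1 Global phase portrait

Put $z=\sum_js_je^{2\pi ij/3}$ and $q=|z|^2=1-3e_2\le1$. With $a=\delta/6$, $\omega=(1+\epsilon)/(2\sqrt3)$ and $b=a-i\omega$, Eq. (2) becomes
$$\dot z=f(z)=(\lambda+i\omega)z+b\bar z^2-2aqz,\qquad \operatorname{div}f=2\lambda-8aq=-\delta-6\mu+4\delta e_2. \tag{4}$$
Note that $\lambda<a$ and $\omega^2>3a^2$. Near $z=0$, the coordinate $w=z+b\bar z^2/(3i\omega-\lambda)$ satisfies
$$\dot w=(\lambda+i\omega)w-\alpha|w|^2w+O(|w|^4),\qquad\alpha=2a-\frac{2|b|^2}{3i\omega-\lambda}, \tag{5}$$
with a real-analytic remainder. Since $\operatorname{Re}\alpha=2a$ at $\lambda=0$, the origin is asymptotically stable for all $\lambda\le0$. Cyclic relabeling of the species rotates both $z$ and $w$ by $2\pi/3$.

We need a global form of Mobilia's bifurcation picture. We obtain it from a Dulac function of the type used by Cherkas (1997).

**Lemma 1.** *Let $\mu>0$. If $\lambda\le0$, the origin attracts the whole simplex. If $\lambda>0$, a hyperbolic periodic orbit attracts everything except the origin.*

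*Proof.* A nonzero fixed point would satisfy $(2aq-\lambda)^2+\omega^2(1-q)-a^2q=0$. The left side is at least $(2aq-\lambda)^2+a^2(3-4q)$. This is positive for $q<3/4$, and exceeds $4a^2(1-q)^2$ for $q\ge3/4$. So the origin is the only fixed point.

Let $Q=q+\operatorname{Re}(\gamma z^3)-\lambda/(12a)$ with $\gamma=-4\bar b/(3\lambda+6i\omega)$. From
$$\dot q=2\lambda q+2\operatorname{Re}(\bar bz^3)-4aq^2,\qquad \tfrac{d}{dt}z^3=3(\lambda+i\omega-2aq)z^3+3bq^2$$
we get
$$\dot Q-\tfrac34Q\operatorname{div}f=\frac{\lambda^2}{8a}+\Big(2a-\frac{4|b|^2\lambda}{\lambda^2+4\omega^2}\Big)q^2 .$$
The bracket is at least $2a/3$, so the right side is positive for $z\neq0$. Hence a periodic orbit cannot meet $\{Q=0\}$.

As $|\gamma|<0.77$, the set $\{Q<0\}$ is empty for $\lambda\le0$. For $\lambda>0$ it lies in $|z|<0.61$, where $Q$ increases along rays, so it is star-shaped. The divergence of $|Q|^{-4/3}f$ has one sign on it, so it contains no periodic orbit. Every periodic orbit therefore has $Q>0$. Dividing the last identity by $Q$ and integrating gives $\oint\operatorname{div}f\,dt<0$.

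Thus all periodic orbits are hyperbolic and attracting, and all surround the origin. By the Poincaré-Bendixson theorem in reverse time, there cannot be two of them, nor one around an attracting origin. The same theorem in forward time completes the proof. ∎

### 3.2 Amplitude and phase across the Hopf bifurcation

Fix a small $\mu_0>0$, whose value is dictated by Sec. 4.2. Here and in Sec. 4.1 we take $\mu\ge\mu_0$, and constants may depend on $\mu_0$.

Choose $r_0$ small and then $0<\lambda_0\ll r_0^2$. For $\lambda\le\lambda_0$, put $\mathcal T=\{|w|\le r_0\}$ and $\mathcal T'=\{|w|\le r_0/2\}$. By (5),
$$\tfrac{d}{dt}|w|^2\le(2\lambda+|\lambda|)|w|^2-c|w|^4\quad\text{on }\mathcal T. \tag{6}$$
By Lemma 1 and compactness, every orbit enters $\{|w|<r_0/3\}$ within a bounded time.

For $\lambda>\lambda_0$ we put $w=z$, $\mathcal T=\{\min s_i\ge r_1\}$ and $\mathcal T'=\{\min s_i\ge2r_1\}$. Here $r_1$ is so small that $\dot s_i\ge c$ whenever $s_i\le4r_1$.

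In both cases, two solutions in $\mathcal T$ satisfy
$$\tfrac{d}{dt}|w-w'|^2\lesssim(|\lambda|+|w|^2+|w'|^2)\,|w-w'|^2. \tag{7}$$

**Lemma 2.** *Let $\lambda>0$ and $W=w/\sqrt\lambda$. Near the cycle there are coordinates $u\in\mathbb R$ and $\psi\in\mathbb R/P\mathbb Z$, with $P\asymp1$, such that*
$$u\dot u\le-c\lambda u^2,\qquad\dot\psi=1.$$
*For some constant $u_0>0$, on $\{|u|\le2u_0\}\subset\mathcal T'$ we have $|W|\asymp1$, and $W\mapsto(u,\psi)$ has bounded first and second derivatives and a Lipschitz inverse. For some $c_1>0$, $|w|$ is nondecreasing where $|W|\le c_1$, and every orbit starting in $\mathcal T$ with $|W|\ge c_1$ satisfies $|u|\le u_0/4$ after time $C/\lambda$. All bounds are uniform in $\lambda$.*

*Proof.* For $\lambda\ge\lambda_0$, take a Floquet coordinate $u$ and the asymptotic phase $\psi$ of the hyperbolic cycle, and use Lemma 1 and compactness.

For $\lambda\le\lambda_0$, Eq. (6) gives $|W|\le C$ after time $1/\lambda$. Write $W=e^{p+i\varphi}$. On a fixed wide annulus $c_1\le|W|\le C$, Eq. (5) gives
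$$\dot\varphi=\Omega=\omega+O(\lambda),\qquad \frac{dp}{d\varphi}=\lambda G,\qquad G=\frac{1-2ae^{2p}}{\omega}+O(\sqrt\lambda),$$
with errors in $C^3$. For small $\lambda_0$ the annulus is forward invariant and $\partial_pG\le-c$. The cycle is then a graph $p_*(\varphi)$, and we take $u=p-p_*(\varphi)$. With $p(\cdot)$ the orbit through $(p,\varphi)$, set
$$\psi=\int_0^\varphi\frac{d\varphi'}{\Omega(p_*(\varphi'),\varphi')}+\int_\varphi^\infty\Big[\frac1{\Omega(p_*(\varphi'),\varphi')}-\frac1{\Omega(p(\varphi'),\varphi')}\Big]d\varphi' .$$
Then $\dot\psi=1$. The last integrand and its first two $p$-derivatives are $O(\lambda e^{-c\lambda(\varphi'-\varphi)})$, so $\psi_p$ and $\psi_{pp}$ are bounded. The other bounds follow from $\psi_\varphi=1/\Omega-\lambda G\psi_p$. ∎

### 3.3 Passage near a corner

The function $h=27s_1s_2s_3=1-3q+2\operatorname{Re}z^3$ satisfies $q\le1-h\le5q$ and
$$\dot h=-\delta qh+9\mu(1-h-q). \tag{8}$$
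In particular, $\dot h\le9\mu-\delta h/6$ where $h\le 1/6$.

To describe the reign of species 2, put $x=s_1$, $y=s_3$, $y_*=\lfloor N/2\rfloor/N$ and
$$U=\{h\le h_0,\ s_2\ge0.3,\ y\le y_*\},$$
where $h_0$ is small and the mutation rate is much smaller than $h_0$. On $U$ the product $xy$ is small, while $g_1\le-s_2+Cy$ and $g_3\ge s_2-\epsilon x$. Hence
$$\tfrac{d}{dt}(y-x)\ge(x+y)/4. \tag{9}$$
Also $\dot s_2\ge c$ on $U\cap\{s_2\le0.4\}$, since there $x\ge0.1$ and $y$ is small. So orbits can leave $U$ only through $y=y_*$, where $\dot y\ge c$.

Consider (2) with a small mutation rate $m$. Let $\Psi(x,y)$ be the time needed to reach $y=y_*$, and let $\zeta(x,y)$ be the value of $x$ on arrival.

**Lemma 3.** *With $r=y+m$, the following hold on $U$:*
$$\Psi=\ln(1/r)+O(1),\qquad \zeta\asymp xr^\epsilon+m(1-e^{-\epsilon\Psi}),\qquad|\partial_x^i\partial_y^j\Psi|\lesssim r^{-j}\quad(1\le i+j\le2),$$
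$$|\zeta_x|+|\zeta_{xx}|\lesssim r^\epsilon,\qquad|\zeta_{xy}|\lesssim r^\delta,\qquad|\zeta_y|+r|\zeta_{yy}|\lesssim(x+m)r^\delta .$$
*The constants do not depend on $h_0$ or $m$. The same holds with $2h_0$ and $0.29$ in place of $h_0$ and $0.3$.*

*Proof.* We have $\dot s_i=G_is_i+m$, with $G_1=-\epsilon+O(x+y+m)$ and $G_3=1+O(x+y+m)$. By (9), $\int_0^\Psi(x+y)\,dt\le8$. Thus $y(t)\gtrsim me^{t/2}$ for $t\ge1$, and so $m\Psi\lesssim1$. On any subinterval of length $t$ it follows that $\exp\int G_1\asymp e^{-\epsilon t}$ and $\exp\int G_3\asymp e^t$. Variation of constants gives the estimates for $\Psi$ and $\zeta$.

Along a given orbit, define weights by $\dot k_i=G_ik_i+m$, with $k_1(0)=1$ and $k_3(0)=r$. Then $s_i\le k_i\lesssim1$ and $\int_0^\Psi(k_1+k_3)\,dt\lesssim1$. A neighboring orbit $s_i'=s_i+k_iv_i$ obeys
$$\dot v_i=-\frac{m}{k_i}v_i+\Big(\frac{s_i}{k_i}+v_i\Big)\big(G_i(s')-G_i(s)\big),\qquad i=1,3.$$
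The first term is a damping. The second is a polynomial in $v$ with coefficients $O(k_1+k_3)$. By Gronwall's inequality, the first two derivatives of $v(t)$ with respect to $v(0)$, at $v(0)=0$, are bounded on $[0,\Psi]$. The exit is uniformly transverse, so the derivative bounds for $\Psi$ follow.

Since $\zeta$ is constant along orbits and equals $x$ at the exit, Liouville's formula gives
$$\zeta_x=\varrho\,\dot y,\qquad\zeta_y=-\varrho\,\dot x,\qquad\varrho=\frac{1}{\dot y(\Psi)}\exp\int_0^\Psi\operatorname{div}f\,dt .$$
By (4), $\varrho\asymp e^{-\delta\Psi}\asymp r^\delta$. The bounds on $v$ and $\Psi$ give $|\partial_x\ln\varrho|\lesssim1$ and $|\partial_y\ln\varrho|\lesssim1/r$. To finish, use $|\dot y|+|\partial_x\dot y|\lesssim r$ and $|\dot x|+|\partial_y\dot x|\lesssim x+m$. ∎

## 4 The Stochastic Dynamics

We write $\mathcal L$ for the generator of the chain, or of a coupled pair, and $\Gamma F=\mathcal LF^2-2F\mathcal LF$. The *overlap* of two laws is one minus their total-variation distance. If any two copies of the chain can be coupled to agree at time $t$ with probability at least $c$, then $t_{\rm mix}\lesssim t$. For lower bounds we use the invariance of $\nu$ under cyclic relabeling.

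An event is *negligible* if its probability is at most $N^Ce^{-cN}$. We use two standard exponential martingale estimates (see Darling and Norris, 2008).

- **(K)** Over a bounded time, a deviation of fixed size from the solution of (2) is negligible.
- **(B)** Suppose a smooth function $H$ has $\dot H\le-c$ in a fixed band $H_1\le H\le H_2$. Then $e^{c'NH}$ is a supermartingale in the band. So the probability of crossing the band upward before a stopping time is at most $e^{-c''N}$ times one plus the expected number of jumps.

In the *basic coupling*, two copies make each jump $i\to j$ together at the smaller of their two rates. The copy with the larger rate also makes it alone, at the difference of the rates.

We also *steer* copies, by adding bounded predictable rates $v_{ij}(t)\ge0$ to their true rates. The *cost* of doing so is $\int\sum v_{ij}^2/(NT^{i\to j})\,dt$. This use of Girsanov's formula is familiar from stochastic differential equations (Hairer, Mattingly and Scheutzow, 2011).

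**Lemma 4.** *Suppose two copies are steered at expected cost at most $C_0$, and a function of the first path equals a function of the second with probability at least $p$. Then, without steering, the laws of these functions have overlap at least $\exp(-2(C_0+1)/p)$.*

*Proof.* By Girsanov's formula, each steered law $\tilde{\mathbb P}$ has relative entropy at most $C_0$ with respect to the true law $\mathbb P$. Hence $\tilde{\mathbb P}(E)\le(C_0+1)/\ln(1/\mathbb P(E))$ for every event $E$. The true overlap $o$ equals $\mathbb P_1(E)+\mathbb P_2(E^c)$ for some set $E$ of values. Then $p\le\tilde{\mathbb P}_1(E)+\tilde{\mathbb P}_2(E^c)\le2(C_0+1)/\ln(1/o)$. ∎

The next lemma turns small uncertainties in timing into large ones. It is a form of the zero-two argument of Ornstein and Sucheston (1970).

**Lemma 5.** *Let $\Pi$ and $\Lambda$ be commuting Markov kernels. Let $K\geq 0$ be a kernel with $K\le\Pi$ and $K\le\Pi\Lambda$, and put $R=\Pi\Lambda-K(I+\Lambda)/2\ge0$. Let $k$ count the $K$-steps among the first $n$ steps of the Markov chain $K+R$. For $j\ge1$ and any starting point, $(\Pi\Lambda)^n$ and $(\Pi\Lambda)^n\Lambda^j$ have overlap at least $\mathbb E(1-j/\sqrt k)_+$.*

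*Proof.* The kernel $B=(I+\Lambda)/2$ commutes with $\Pi\Lambda$, so $(\Pi\Lambda)^{n+1}=K(\Pi\Lambda)^nB+R(\Pi\Lambda)^n$. By induction, $(\Pi\Lambda)^n=\sum_kQ_kB^k$, where $Q_k$ is the sum of all words of length $n$ in $K$ and $R$ with $k$ letters $K$. Now $B^k$ is $\Lambda$ raised to a binomial power. The law ${\rm Bin}(k,1/2)$ is within $j/\sqrt k$ of its translate by $j$. ∎

### 4.1 Quasi-cycles and noisy limit cycles

Let $\mu\ge\mu_0$ and $\rho=\max(|\lambda|,N^{-1/2})$. All times in this subsection are below $N^2$, and we discard negligible events. By (K) and (B), the chain is in $\mathcal T'$ from a bounded time on. When started in $\mathcal T'$, it keeps a fixed distance from $\partial\mathcal T$. All six jump rates are of order $N$ in $\mathcal T$.

For $\lambda\le\lambda_0$, the drift $\mathcal L|w|^2$ is bounded by the right side of (6) plus $C/N$. Jensen's inequality then gives, from any initial state,
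$$\mathbb E|w(t)|^2\lesssim\begin{cases}\rho&\text{if }t\ge C/\rho,\\ 1/(N\rho)&\text{if }\lambda\le-N^{-1/2}\text{ and }t\ge C\ln(2N\rho^2)/\rho.\end{cases} \tag{10}$$
The first bound holds trivially for $\lambda>\lambda_0$.

Now start in $\mathcal T'$ with $|w|\lesssim\sqrt\rho$, and let $w_{\rm d}(t)$ be the deterministic solution. While $|w-w_{\rm d}|\le\sqrt\rho$, the drift of $|w-w_{\rm d}|^2$ is at most $C\rho|w-w_{\rm d}|^2+C/N$, by (7). So for $0<\gamma\le\sqrt\rho$,
$$\mathbb P\Big(\sup_{[0,t]}|w-w_{\rm d}|>\gamma\Big)\lesssim\frac{te^{C\rho t}}{N\gamma^2}. \tag{11}$$

**Lemma 6.** *For each $M$ there is $c>0$ with the following property. If $s,s'\in\mathcal T'$ satisfy $|w|\le M\sqrt\rho$ and $|w'-w|\le M/\sqrt{N\rho}$, then $P_s^{1/\rho}$ and $P_{s'}^{1/\rho}$ have overlap at least $c$.*

*Proof.* Put $T=1/\rho$ and $\Delta=w'-w$. Use the basic coupling until the first time $\chi$ at which $|w|>M_1\sqrt\rho$ or $|\Delta|>M_1/\sqrt{N\rho}$. Until then both copies lie in $\mathcal T$. Unshared jumps occur at rate $O(N|\Delta|)$, so (7) gives
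$$\mathcal L|\Delta|^2\le C(M_1)\rho|\Delta|^2+C|\Delta|/N .$$
If the copies differ, one of the six lattice directions makes an angle of at most $30^\circ$ with $z-z'$. Since $w$ is $C^1$-close to $z$, that jump of the second copy lowers $|\Delta|^2$ by at least $c|\Delta|/N$. Before $\chi$, add the rate $C_1N|\Delta|/(T-t)$ to this jump. For $C_1$ large in terms of $M_1$, we obtain
$$\mathcal L|\Delta|^2\le-\frac{3|\Delta|^2}{T-t}+\frac{C(T-t)}{N^2},$$
with $C$ independent of $M_1$. Consequently
$$\mathbb E[|\Delta(t)|^2;\,t<\chi]\le(T-t)^2\big(|\Delta(0)|^2/T^2+C/N^2\big).$$
The expected cost is therefore $\lesssim N|\Delta(0)|^2/T+T/N\lesssim1$.

The drift bounds also give $\mathbb E|\Delta(t\wedge\chi)|^2\lesssim1/(N\rho)$ and $\mathbb E|w(t\wedge\chi)|^2\lesssim\rho$ for $t<T$, with constants independent of $M_1$. So $\mathbb P(\chi<T)\le1/4$ for large $M_1$. A nonzero $\Delta$ has modulus at least $c/N$. Hence, at a time sufficiently close to $T$, the copies agree with probability at least $1/2$. Apply Lemma 4. ∎

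**Upper bound for $\lambda\le M_0N^{-1/2}$.** Here $M_0$ is any constant. By (10), at time $C\ln(2N\rho^2)/\rho$ two independent copies both have $|w|\lesssim(N\rho)^{-1/2}$ with probability at least $1/2$. Lemma 6 gives $t_{\rm mix}\lesssim\ln(2N\rho^2)/\rho\asymp\tau$.

**Lower bound for $\lambda\le N^{-1/2}$.** Start in $\mathcal T'$ with $|w|\asymp\sqrt\rho$. By (5), $|w_{\rm d}(t)|\gtrsim\sqrt\rho\,e^{-C\rho t}$. Take $t=c\ln(2N\rho^2)/\rho$ with $c$ small. By (11), with probability at least $0.9$ the point $w(t)$ lies within $|w_{\rm d}(t)|/10$ of $w_{\rm d}(t)$. This disc is disjoint from its two rotations, so its stationary mass is at most $1/3$. Thus $t_{\rm mix}\ge t$.

**Lower bound for $\lambda>N^{-1/2}$.** Here $\tau\asymp N\lambda$, also when $\mu_0\le\mu\le\mu_c/2$. Put $\varsigma=1/(\lambda\sqrt N)$. On $\{|u|\le u_0\}$, Lemma 2 and Taylor's formula give
$$\mathcal Lu^2\le-c\lambda u^2+C\lambda\varsigma^2,\qquad\mathcal Lu^4\le C\lambda\varsigma^4,\qquad|\mathcal L\psi-1|+\Gamma\psi\lesssim\lambda\varsigma^2, \tag{12}$$
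where $\psi$ is lifted to $\mathbb R$. Start at a lattice point nearest to the cycle, and take $t=cN\lambda=c/(\lambda\varsigma^2)$ with $c$ small. With probability at least $0.9$, the chain stays in the annulus and both $u(t)$ and $\psi(t)-\psi(0)-t$ are small. This again confines it to a set disjoint from its rotations, so $t_{\rm mix}\ge t$.

**Upper bound for $\lambda>M_0N^{-1/2}$.** We take $M_0$ large, so that $\varsigma$ is small, and proceed in three steps.

*Reaching the cycle.* By (10), $|W|\lesssim1$ at time $C/\lambda$ with probability at least $1/2$. On $|W|\le c_1$ we have $\mathcal L|w|^2\ge c/N$, because $|w|^2$ is uniformly convex in $z$ there and has nonnegative deterministic drift. This disc is thus left in expected time $O(N\lambda)$. By Lemma 2 and (11), the chain reaches $|u|\le u_0/2$ by time $t_0=CN\lambda$ with probability at least $c$. The bound on $\mathcal Lu^4$ keeps it in the annulus until $2t_0$ with probability at least $7/8$. The bound on $\mathcal Lu^2$ then gives $|u(2t_0)|\lesssim\varsigma$ with probability at least $c$.

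*Meeting at different times.* Take two copies with $|u|\lesssim\varsigma$. Let $H\in[0,P]$ be their phase difference, and run the lagging copy for an extra time $H$. By (11), their values of $W$ then differ by $O(\varsigma)$ with probability at least $1/2$. Since $\sqrt\lambda\,\varsigma=(N\lambda)^{-1/2}$, Lemma 6 applies. With probability at least $c$, the copies reach the same state at times that differ by $H$.

*Removing the delay.* If $H>0$, put $j=\lceil H/\varsigma\rceil$ and $\eta=H/j\le\varsigma$. From any state, $|W|\lesssim1$ at time $C/\lambda$ with probability at least $1/2$. In a further time $\eta$, $W$ moves by $O(\varsigma)$ with probability at least $1/2$. By Lemma 6, $P_s^{t_1}$ and $P_s^{t_1+\eta}$ therefore have overlap at least $c$ for every $s$, where $t_1=(C+1)/\lambda$. Apply Lemma 5 with $\Pi=P^{t_1}$, $\Lambda=P^\eta$ and $n$ a large multiple of $j^2$. This removes the delay with probability at least $1/2$, in a time $O(\varsigma^{-2}/\lambda)=O(N\lambda)$.

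The theorem is now proved for $\mu\ge\mu_0$.

### 4.2 Duration of a reign

From now on $\mu\le\mu_0$. We choose $h_0$ small and then $\mu_0\ll h_0$, with $\mu_0<\mu_c/2$. Put
$$\Theta=1+\theta,\qquad m=\Theta/N,\qquad r=y+m,\qquad J=x+y+\mu .$$
We use $\Psi$ and $\zeta$ from Lemma 3, with this $m$. One jump changes $r$ by at most a factor $2$, so Taylor's formula can be used even when species 3 is absent.

A *reign* starts in $U$ and ends at the first time $D$ at which $y=y_*$ or the chain leaves $U$. Let
$$\Sigma=\{s_2=y_*,\ s_1\ge0.3,\ h\le h_0/2\},$$
and label its points by $Z=n_3$. A reign *succeeds* if its final state lies in $\Sigma$ after the relabeling $i\mapsto i-1$. The new label is then $Z_1=Nx(D)$. On failure we reset $Z_1=0$. Successive reigns define a Markov chain $Z_k$ with durations $D_k$.

**Lemma 7.** *Let $I_1=\int_0^DJ\,dt$ and $I_2=\int_0^D(Nr)^{-1}dt$. From any state in $U$,*
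$$\mathbb EI_1^2\lesssim1,\qquad\mathbb EI_2^2\lesssim\theta^{-2},\qquad\mathbb ED\lesssim\ell .$$
*Failure is negligible if the reign starts in $\Sigma$, or with $s_2\ge0.45$ and $h\le h_0/3$. Moreover, there are $Z_*\asymp\Theta$ and $d=\ln(1/m)+O(1)$ such that $V(Z)=\sqrt{1+(Z-Z_*)^2/\Theta}$ satisfies*
$$\mathbb E_ZV(Z_1)^2\le\tfrac12V(Z)^2+C,\qquad\mathbb E_Z(D-d)^2\lesssim\sigma^2V(Z)^2. \tag{13}$$

*Proof.* The function $y-x$ is linear, so (9) holds for its stochastic drift. Thus $\mathbb E\int_0^D(x+y)\,dt\le8$.

The count $n_3$ has drift $n_3(g_3-3\mu)+\theta$ and jump rate $O(n_3+\theta)$. Hence $F_A=1/(n_3+A)$ satisfies
$$\mathcal LF_A\le-\tfrac12(n_3+\theta)F_A^2+C(x+y)F_A \tag{14}$$
for all $A\ge A_0$, where $A_0$ is a constant. With $A=A_0+\theta$ this gives $\mathbb E\int_0^D(n_3+\theta)F_A^2\,dt\lesssim1/\Theta$. As $(n_3+\theta)F_A\gtrsim\theta/\Theta$, we get $\mathbb EI_2\lesssim1/\theta$.

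The drift of the chain differs by $O(1/N)$ from (2) with mutation rate $m$. Jumps between species 1 and 2, between 2 and 3, and between 1 and 3 have rates $O(N(x+m))$, $O(Nr)$ and $O(N(x+m)r)$. Lemma 3 therefore gives
$$|\mathcal L\Psi+1|+\Gamma\Psi\lesssim1/(Nr). \tag{15}$$
It follows that $\mathbb ED\lesssim\ell$. Since $\mu\ell\lesssim1$, also $\mathbb EI_1\lesssim1$. These bounds are uniform in the starting state, so the Markov property gives the second moments through $\mathbb EI_i^2\le2(\sup\mathbb EI_i)^2$.

The expected number of jumps in a reign is $O(N\,\mathbb EI_1)=O(N)$, however small $\mu$ is. The claim on failure follows from (B), applied to $h$ and to $-s_2$. For a start in $\Sigma$, one first uses (K) and (8) to bring $h$ a fixed distance below $h_0/2$. Now (15) yields
$$\mathbb E_Z\big(D-\Psi(s(0))\big)^2\lesssim\mathbb EI_2+\mathbb EI_2^2\lesssim\sigma^2. \tag{16}$$

Next let $\xi=N\zeta$. Lemma 3 and the jump rates give
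$$|\mathcal L\xi|\lesssim x+r,\qquad \Gamma\xi\lesssim N(x+m)r^\epsilon(x+r)\lesssim(\xi+\Theta)(x+r).$$
In the outer bounds we may replace $x+r$ by $J$. Indeed, $x+r\le2J$ unless $x=y=0$ and $\theta<1$. In that case the total jump rate is $2\theta$ and the jumps of $\xi$ are $O(1/N)$.

Let $\mathcal M$ be the supremum over the reign of the modulus of the martingale part of $\xi$. Doob's inequality gives
$$\mathbb E\mathcal M^2\lesssim\mathbb E[(\Theta+\xi(0)+\mathcal M+I_1)I_1]\lesssim\Theta+\xi(0)+(\mathbb E\mathcal M^2)^{1/2}.$$
Write $\Phi(Z)$ for the value of $\xi$ at $Z\in\Sigma$. We conclude that
$$\mathbb E_Z(Z_1-\Phi(Z))^2\lesssim\Theta+\Phi(Z).$$
By Lemma 3, $|\Phi'|\le1/4$ for small $h_0$, and $\Phi(0)\asymp\Theta$. So $\Phi$ has a real fixed point $Z_*\asymp\Theta$, and
$$\mathbb E_Z(Z_1-Z_*)^2\le\tfrac18(Z-Z_*)^2+C(\Theta+|Z-Z_*|).$$
This implies the first part of (13). Let $d$ be the value of $\Psi$ at $Z_*$. On $\Sigma$ we have $|\Psi-d|\lesssim|Z-Z_*|/\Theta\le\sigma V(Z)$, so (16) gives the second part. ∎

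Note that $d\ge1$ and $d+\sigma\asymp\ell$.

### 4.3 Coupling two reigns

Lemma 7 bounds the fluctuations of a reign by $\sigma$. We now show that they can hide a delay of that size.

**Lemma 8.** *For each $M$ there is $c>0$ with the following property. If $V(Z),V(Z')\le M$ and $0\le\eta\le\sigma$, then the law of $(Z_1,D+\eta)$ from $Z$ and the law of $(Z_1,D)$ from $Z'$ have overlap at least $c$.*

*Proof.* As failure is negligible, we may take $D$ here to be simply the hitting time of $y=y_*$. Give the primed copy a head start $\eta$. It suffices to make the copies reach $y=y_*$ at the same moment and in the same state.

*A drift inequality.* Put $\Delta_i=|n_i'-n_i|$ and $\tilde J=J+(\Delta_1+\Delta_3)/N$, where $J$ and $r$ refer to the unprimed copy. In the basic coupling,
$$\mathcal L\Delta_1\le-\epsilon\Delta_1+C\tilde J(\Delta_1+\Delta_3),\qquad\mathcal L\Delta_3\le C\Delta_3+Cr\Delta_1,\qquad\mathcal Lr\le(1+CJ)r .$$
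When $\Delta_i\neq0$, these follow by subtracting the drifts (2). When $\Delta_i=0$, they follow by bounding the differences of the rates (1).

The only jumps that change both $r$ and $\Delta_1$ are unshared jumps between species 1 and 3. They have rate $O(\tilde J(\Delta_1+\Delta_3))$ and change $r$ by $1/N\le r$. Therefore
$$\mathcal L(r\Delta_1)\le-\delta r\Delta_1+C\tilde J(r\Delta_1+\Delta_3).$$
For a large constant $B\ge4$, the quantity $Y=Br\Delta_1+\Delta_3$ thus satisfies
$$\mathcal LY\le C\tilde JY+C_1\Delta_3. \tag{17}$$
We treat large and bounded $\theta$ separately.

*The case $\theta\ge\theta_0$, where $\theta_0=\theta_0(M)$ is large.* Here $Z,Z'\asymp\theta$, $|Z-Z'|\lesssim\sqrt\theta$ and $\eta\lesssim\theta^{-1/2}$. During the head start, $n_1'$ and $n_3'$ make on average $O(N\eta)$ and $O(\theta\eta)$ jumps. So, with probability at least $0.9$, the coupling starts with $Y\le M_1\sqrt\theta$ and the primed reign still in progress.

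Steer the primed copy by jumps $2\to3$ or $3\to2$, whichever lowers $\Delta_3$, at the extra rate $C_1\Delta_3$. This cancels the last term of (17), so $Y\exp(-C\int\tilde J)$ is a supermartingale.

For the unprimed copy put $F=F_{A_0}$. By (14),
$$Fe^{-C\int J}+\tfrac12\int Fe^{-C\int J}$$
is a supermartingale, with initial value $O(1/\theta)$. Together with Lemma 7, this gives a constant $M_2$ such that, with probability at least $0.9$, the reign succeeds and
$$\int J\,dt\le M_2,\qquad\int F\,dt\le M_2/\theta .$$

Stop steering when one of these conditions fails, when $Y>M_3\sqrt\theta$, or when $y\ge1/4$. Until then $(\Delta_1+\Delta_3)/N\le YF$. So $\int\tilde J\le M_2+1$ if $\theta_0$ is large in terms of $M_3$. We fix $M_3$ so that, by the maximal inequality, $Y$ exceeds $M_3\sqrt\theta$ with probability at most $0.1$.

The steered jump has true rate at least $c/F$. For $3\to2$ this holds because $n_3'>n_3$. For $2\to3$ it holds because the rate is at least $c(n_3'+\theta)$ and $\Delta_3\le\theta/2$. The cost is therefore $\lesssim\theta\int F\,dt\lesssim1$. With probability at least $0.7$, we reach $y\ge1/4$ with $\Delta_1+\Delta_3\le M_3\sqrt\theta$.

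Choose a constant $t_0$ so small that, in a further time $t_0$, making $N/10$ jumps is negligible for either copy. During that time, for $i=1,3$, give the copy with the smaller $n_i$ extra jumps $2\to i$ at rate $B_1\sqrt\theta$. The true rates of these jumps are at least $\theta/2$, so the cost is bounded. Until the copies meet,
$$\mathcal L(\Delta_1+\Delta_3)\le C(\Delta_1+\Delta_3)-B_1\sqrt\theta .$$
They fail to meet within $t_0$ with probability at most $M_3e^{Ct_0}/(B_1t_0)$, which is small for large $B_1$. Once they have met, they move together. Lemma 4 gives the claim.

*The case $\theta<\theta_0$.* Now $Z$, $Z'$ and $\theta\sigma$ are bounded. In $U$, the count $n_3$ decreases at rate at least $cn_3$ and increases at rate at most $Cn_3+\theta$. So, with probability at least $ce^{-\theta t}$, it decreases to zero by time $1$ and stays there until time $t\ge1$.

On this event $y=O(1/N)$, and the drift of $x$ is at most $-x/4+O(1/N)$. Given $x_0>0$, (K) and (B) then show that $x\le x_0$ from a constant time $t_1$ on, up to a negligible event.

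Run the copies independently for times $t_1$ and $t_1+\eta$. With probability at least $c(x_0)$, both have $n_3=0$ and $x\le x_0$, so that $Y\le B\Theta x_0$. Continue with the basic coupling, without steering, until $Y\ge1$ or a reign ends. Before then $\Delta_3=0$, so $Y\exp(-C\int\tilde J)$ is again a supermartingale.

By Lemma 7 for both copies, $\int\tilde J\le M_2$ with probability at least $0.9$, for some $M_2$ independent of $x_0$. If $x_0$ is small, then with probability at least $0.7$ we have $Y<1$ throughout and no failure. Both copies then reach $y=y_*$ together. At that moment $Br\ge1$, so $\Delta_1=0$ as well. ∎

### 4.4 Loss of phase at low mutation rates

We use $O(\ell^2/\sigma^2)=O(N)$ reigns, so failures can be ignored. Put $S_n=D_1+\dots+D_n$. We first show that, from a start with $V(Z_0)\lesssim1$,
$$\sup_k\mathbb EV(Z_k)^2\lesssim1,\qquad|\mathbb ED_k-d|\lesssim\sigma,\qquad\operatorname{Var}S_n\lesssim n\sigma^2. \tag{18}$$
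The first two bounds follow from (13).

For the third we use Harris' theorem, as proved by Hairer and Mattingly (2011). By (13), $\mathbb E_ZV(Z_1)\le V(Z)/\sqrt2+C$. By Lemma 8, one-step laws from any sublevel set of $V$ overlap pairwise. For a small constant $\beta$, the maximal coupling therefore contracts the mean of $(2+\beta V(Z)+\beta V(Z'))\mathbf 1_{Z\ne Z'}$ by a constant factor $\gamma<1$. For $|G|\le V$ this gives
$$|\mathbb E_ZG(Z_k)-\mathbb E_{Z'}G(Z_k)|\lesssim\gamma^k(V(Z)+V(Z')),$$
and hence $|\operatorname{Cov}(G(Z_j),G(Z_{j+k}))|\lesssim\gamma^k$. Apply this to $G(Z)=(\mathbb E_ZD-d)/(C\sigma)$. The remaining terms $D_k-\mathbb E_{Z_{k-1}}D$ are martingale differences of variance $O(\sigma^2)$. This proves (18).

Let $c_*$ be a sufficiently small constant.

**Lower bound.** If $\sigma\ge c_*d$, then $\theta\lesssim1$ and $\tau\asymp1/\theta$. A population of one species stays unchanged for an exponential time of rate $2\theta$, and this state has stationary mass at most $1/3$. So $t_{\rm mix}\gtrsim\tau$.

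Suppose $\sigma<c_*d$. Start with $V\lesssim1$ and take $n=\lfloor c\,d^2/\sigma^2\rfloor$, where $c$ is small and $c_*^2\le c$. By (13) and (18), the deterministic time $t=\mathbb ES_n+d/2\asymp\tau$ falls in reign $n+1$ with probability at least $0.95$. The chain then lies in a specified rotation of $U$. No state lies in all three rotations, so $\nu(U)\le2/3$. As $0.95-2/3>1/4$, we have $t_{\rm mix}\ge t$.

**Upper bound.** We follow the three steps of Sec. 4.1. We will use
$$\tau\ge\ell(1+\theta L)\gtrsim\ln N,$$
which follows from $L\ge1$ and $\ln N=\ln(1/m)+\ln\Theta$.

*Reaching the cycle.* With $k$ denoting the species other than $i$ and $j$, we have exactly
$$\mathcal Lh=\dot h-\frac{27}N\sum_{i\ne j}T^{i\to j}s_k .$$
On $\{h\ge h_0/4\}$, Eq. (8) gives $\mathcal L(1-h)\gtrsim1-h+1/N$, while $\Gamma h\lesssim(1-h+1/N)/N$. So $\mathcal L\ln(1-h+A/N)\ge c$ there, for a large constant $A$. The chain thus reaches $h\le h_0/4$ in expected time $O(\ln N)$.

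By (B), it stays in $\{h\le h_0/3\}$ for a further time $C\ln N$. There $\mathcal Lh\le9\mu-\delta h/6$, so at the end $\mathbb Eh\lesssim m$. After relabeling, the state lies in $U$ and has $s_2\ge0.45$. Complete this reign. Since $\mathcal Lh\le9\mu$, and $Z\lesssim Nh$ on $\Sigma$, we get
$$\mathbb EZ\lesssim N(m+\mu\ell)\lesssim1+\theta L .$$
By (13), another $O(\ln(3+\theta L))$ reigns make $V$ bounded with probability close to one. Each reign has mean duration $O(\ell)$. So, from any state and with probability at least $1/2$, a reign with $V\lesssim1$ begins by time $C\tau$.

*Meeting at different times.* Suppose two independent copies begin such reigns at times $t\le t'\le C\tau$. Run the first for $k$ more reigns, choosing $k$ modulo $3$ so that the same species is about to reign in both.

- If $\sigma\ge c_*d$, then $\tau\asymp\ell$, and we take $k\le2$.
- Otherwise each $\mathbb ED_j$ lies in $[d/2,2d]$, and we take $k\lesssim\ell^2/\sigma^2$ with $|\mathbb ES_k-(t'-t)|\le6d$.

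By (18), with probability at least $1/2$ we still have $V\lesssim1$, and the two starting times now differ by some $H\lesssim\ell$. Apply Lemma 8 with $\eta=0$. With probability at least $c$, the next reigns begin in the same state, with the same delay $H$. By (13) we may also require $V\lesssim1$ in that state.

*Removing the delay.* If $H>0$, put $j=\lceil H/\sigma\rceil\lesssim\ell/\sigma$ and $\eta=H/j$. On pairs $(Z,\text{time})$, let $\Pi$ perform one reign and let $\Lambda$ add $\eta$ to the time. These kernels commute. Lemma 8 supplies a kernel $K$ as in Lemma 5, with mass at least $c(M)$ on $\{V\le M\}$.

Under $K+R$, the coordinate $Z$ evolves exactly as under $\Pi$. For large $M$, (18) shows that it lies in $\{V\le M\}$ at each step with probability at least $1/2$. So the number of $K$-steps among the first $n$ has mean at least $cn$, and it exceeds $cn/2$ with probability at least $c/2$. Take $n$ to be a large multiple of $j^2$. By Lemma 5, with probability at least a constant, the copies can be made to finish their $n$th reigns in the same state at the same time.

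The reigns used in the last two steps have total expected duration $O(\ell^3/\sigma^2)$. By Markov's inequality, the copies agree at time $C\tau$ with probability at least $c$. Hence $t_{\rm mix}\lesssim\tau$, and the theorem is proved. ∎

## 5 Summary and Conclusion

For the symmetric model (1) with fixed $\kappa>\epsilon>1$, we have found the order of the mixing time throughout $0<\mu\le\bar\mu$. Its main landmarks are as follows.

| Mutation rate | Order of $t_{\rm mix}$ |
|---|---|
| $\mu\le1/(N\ln N)$ | $1/(N\mu)$ |
| $\mu=1/(N\ln N)$ | $\ln N$ |
| $\mu=1/N$ | $\ln^3N$ |
| $\mu=N^{-p}$, with $0<p<1$ fixed | $N^{1-p}\ln^3N$ |
| $0<\mu<\mu_c$ fixed | $N$ |
| $\mu=\mu_c+O(N^{-1/2})$ | $\sqrt N$ |
| $\mu>\mu_c$ fixed | $\ln N$ |

At a fixed mutation rate, "phase-remembering" and "phase-forgetting" thus correspond to memories of order $N$ and $\ln N$. The existence of a limit cycle does not by itself ensure a long memory, however. For small $\mu$, the ratio of the memory to the time scale $\ell$ of one reign is of order $(1+\theta L)^2/(1+\theta)$, which diverges exactly when $N\mu\ln N\to\infty$. The crossover that Yang et al. (2017) found for the mean period is therefore also the threshold for remembering the phase over many cycles. Long phase memory is possible even when fewer than one mutant appears per generation.

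We have not determined the constant prefactors, and our bounds are not uniform as the game approaches the zero-sum case $\epsilon=1$. Asymmetric mutation patterns, such as those of Toupo and Strogatz (2015), and spatial populations remain to be treated.
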